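# A Tight Conditional Lower Bound for Matching the Greedy Optimization of Bivariate Data Grid Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data grid models measure the predictive value of two input variables by partitioning both of them. They are optimized with a greedy merge heuristic, which takes O(N√N log N) time on N instances when the variables are categorical with at most √N values. This paper shows that the exponent 3/2 cannot be lowered, even by an unrelated algorithm that returns much worse grids. We assume that CNF formulas with n variables and m clauses of unbounded width cannot be decided in randomized time 2^{(1−γ)n}m^{O(1)} for any γ > 0. Fix 1/2 ≤ α ≤ 1 and 0 < ε ≤ 1/2, and consider two-class datasets with two categorical variables of at most N^α values each. Then no algorithm running in time O(N^{1+α−ε}) can guarantee a grid whose MODL cost is within a factor N^{ε/2500} of the greedy cost. The heuristic itself attains the exponent 1+α.

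## 1 Introduction

A data grid model groups the values of two input variables and describes the class distribution in each resulting cell. Boullé [Bou08] scores these models with a Bayesian criterion, the MODL cost c(M), which extends the univariate criterion of [Bou05]. His main optimization tool is the greedy bottom-up merge heuristic (GBUM). It starts from the finest grid and performs the best merge of two parts for as long as this lowers the cost.

### 1.1 Time complexity of the greedy heuristic

Chapter 2 of [Bou08] reports near-linear time for numerical variables. For categorical variables, it caps the number of groups at √N and obtains O(N√N log N) time. Its Proposition 6 presents this bound as unimprovable. The argument counts the updates of one data structure, a sorted list of candidate merges, so it does not apply to other implementations.

The merges themselves are also of little concern to a user, who needs only a grid of low cost. We therefore ask whether any faster algorithm can guarantee a grid about as good as that of GBUM, and whether the cap can be raised at no cost in the exponent.

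### 1.2 Our contribution

Both answers are negative unless there is a new exponential speedup for satisfiability. We reduce from the following problem.

**Definition 1.** *A term sum is an expression F = w₁T₁ + … + w_mT_m, where each w_j is ±1 and each T_j is a conjunction, possibly empty, of literals on n Boolean variables. A witness is an assignment with F ≥ 1.*

A CNF formula is satisfiable exactly when the term sum 1 − Σ_j [clause j is false] has a witness.

**Theorem 1.** *Fix rationals α ∈ [1/2, 1] and ε ∈ (0, 1/2]. Consider datasets with N instances, two classes and two categorical input variables with at most N^α values each. Suppose that a randomized algorithm runs in time O(N^{1+α−ε}) on each such dataset, and returns with probability at least 2/3 a data grid M such that*

$$c(M)\le N^{\varepsilon/2500}\,c(M_G),$$

*where M_G is a grid returned by GBUM under some choice of ties. Then the existence of a witness for a term sum can be decided in randomized time 2^{(1−ε/20)n}(mn)^{O(1)}.*

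Such an algorithm would refute the hypothesis stated in the abstract, which is the randomized form of the CNF-SAT hypothesis of Cygan et al. [CDL+16]. This hypothesis places no bound on clause width. It is reported to remain open after the refutations of the fixed-width Exponential Time Hypothesis announced in 2026 [MIT26]. The algorithm would also speed up satisfiability for polynomial-size ACC⁰ circuits of every depth (Corollary 1).

Conversely, GBUM can be run in O(NV log² N) time for variables with at most V values, and in O(NV) time if V ≤ √N (Proposition 1). So the logarithmic factor in the bound of [Bou08] can be removed. Under the hypothesis, no power of N can.

The proof builds a dataset with two components. In the first, the merges of GBUM search all 2ⁿ assignments for a witness. The second is a table that accounts for most of the cost and can be compressed well only if a witness exists. Once GBUM finds a witness, further merges steer it to a good grouping of that table. If there is no witness, every grid is expensive, however it was obtained.

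### 1.3 Related work

The closest result we know concerns average-linkage clustering of graphs. Bateni et al. [BDG+24] prove an n^{3/2−ε} lower bound for computing the exact sequence of merges. It applies to combinatorial algorithms, under the combinatorial Boolean matrix multiplication conjecture, and they obtain a smaller exponent for general algorithms. Lower bounds for dynamic versions, including ones in which each merge may be approximate, appear in [TDS22]. These results constrain algorithms that follow the merge rule. Theorem 1 constrains only the cost of the output, allows a polynomial loss, and covers algebraic algorithms as well.

Optimal bivariate discretization is NP-hard [CN98], and exact algorithms for it are studied in [KT26]. Hardness of reaching an optimum does not settle our question, since the greedy cost is reachable in polynomial time.

Several ingredients are borrowed. Splitting the Boolean variables and listing partial assignments is due to Williams [Wil05]. Enumerating one group of variables in successive stages is used for dynamic problems in [AVW14], and the reduction of [BDG+24] also proceeds in rounds. Evaluating a circuit by greedy choices among conflicting items is the idea behind the P-completeness of the lexicographically first maximal independent set [Coo85]. Making an algorithm solve a hard problem during its run is the theme of [DS19].

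Section 2 recalls the criterion and gives the upper bound. Section 3 describes the checking table and section 4 the full dataset. Section 5 follows the heuristic on this dataset, section 6 proves Theorem 1, and section 7 concludes.

## 2 Data grid models and the greedy heuristic

### 2.1 Evaluation criterion

We view a dataset as a table whose rows and columns are the values of the two input variables. A *line* is a row or a column. An *entry* is a non-empty set of instances at one position of the table.

**Definition 2.** *A data grid is a partition of the rows and a partition of the columns into parts. A cell is the product of a row part and a column part. It is pure if all its instances have the same class.*

**Notations.**

- V₁, V₂: numbers of rows and columns, with V = max(V₁, V₂),
- I₁, I₂: numbers of row parts and column parts,
- u = (u₀, u₁): numbers of instances of each class in a cell, with |u| = u₀ + u₁,
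- S(V, I): Stirling number of the second kind, with B(V, I) = Σ_{i≤I} S(V, i).

Logarithms are natural unless indicated. For two classes, formula 4 of [Bou08, Chapter 1] reads

$$c(M)=\sum_{k=1,2}\big(\log V_k+\log B(V_k,I_k)\big)+\sum_{\text{cells}}f(u),\qquad f(u)=\log(|u|+1)+\log\binom{|u|}{u_0}.$$

We call the two sums the *prior cost* and the *cell cost*. The *gain* of a merge is the decrease of c that it causes. GBUM performs a merge of largest gain while that gain is positive.

When a merge unites two non-empty cells u and v, we say that they *collide*. The collision contributes Δ(u,v) = f(u) + f(v) − f(u+v) to the gain. Cells that do not collide contribute nothing.

**Lemma 1.** *Let κ = log(3/2).*

1. *f is increasing in each count, and min(u₀,u₁)/2 ≤ f(u) ≤ 2|u|.*
2. *Δ(u,v) ≤ log(|u|+1). It is positive if u and v are non-empty and pure of the same class.*
3. *Δ((w,0),(0,w′)) ≤ −min(w,w′)/2 whenever min(w,w′) ≥ 15.*
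4. *Δ((1,0),(0,1)) = −κ, Δ((1,0),(2,0)) = κ and Δ((2,0),(5,0)) = 2κ.*
5. *Δ((1,0),(j−1,p−j−1)) = log(2j/p) for integers 0 < j < p.*

*Proof.* Adding an instance of class i raises f by log((|u|+2)/(u_i+1)) > 0. This gives monotonicity and item 5. The bounds in item 1 follow from 2^{min(u₀,u₁)} ≤ binom(|u|,u₀) ≤ 2^{|u|}.

By Vandermonde's identity, Δ(u,v) ≤ log[(|u|+1)(|v|+1)/(|u|+|v|+1)], with equality for pure cells of the same class. This gives item 2. For w ≤ w′, the quantity in item 3 is at most log(w+1) − w log 2. Item 4 is a direct computation. □

**Lemma 2.** *If a variable has V values and I ≥ max(2, 3V/4) parts, a merge lowers the prior cost by an amount in (0, 2/(I−1)].*

*Proof.* The decrease is log(1 + S(V,I)/B(V,I−1)), which is positive and at most S(V,I)/S(V,I−1). A partition into I parts has at least 2I − V ≥ V/2 singletons, and each can be moved into any of the I − 1 other parts. The resulting partition and the moved value determine the original partition. Hence S(V,I)(V/2)(I−1) ≤ V·S(V,I−1). □

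### 2.2 Upper bound

As in [Bou08], real arithmetic operations have unit cost in this subsection.

**Proposition 1.** *GBUM can be run in O(NV log² N) time, and in O(NV) time if V ≤ √N.*

*Proof.* The Stirling recurrence gives all prior costs in O(V²) operations, and all merges of one variable have the same prior gain. We store the cell gain of each pair of parts. A non-empty cell can collide with at most 2V others, so initialization takes O(NV) time.

There are fewer than 2V merges. After a merge of two row parts, one pass over the non-empty cells gives the gains of the new part in O(N) time. The gain of a pair of column parts changes only through the two merged parts, and is updated in O(1) time. Column merges are symmetric. If V ≤ √N, we can update and scan all pairs in O(N) time per merge.

For larger V, we keep the gains in heaps and use the small-to-large argument of [Bou08]. A column pair needs an update only if one of its members meets the merged row part with fewer instances. An instance lies in such a part O(log N) times. This gives O(NV log N) updates, each taking O(log N) time. □

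## 3 A table that checks a Boolean formula

Let φ be a CNF formula in which each clause has three literals on distinct variables. Let ℓ bound its total number of variables and clauses. Fix t ≥ 1, and put q = 2^t and P = q⁷.

**Definition 3.** *The base table of φ is defined as follows.*

- *Each variable v has t families of rows, written (v,r) for 1 ≤ r ≤ t. A family has q² rows ρ, each with two coordinates ρ_v, ρ_{¬v} ∈ {0,1}^t.*
- *Each clause C has t families of columns, written (C,s) for 1 ≤ s ≤ t. A family has q³ columns σ, each with a coordinate σ_λ ∈ {0,1}^t for each literal λ of C.*
- *If C contains a literal λ on the variable v, then each product (v,r) × (C,s) is called a block. It has an entry at (ρ,σ) exactly when bit s of ρ_{¬λ} equals bit r of σ_λ. This entry consists of P instances whose class is that bit.*

*There are no other entries.*

The table has L ≤ ℓtq³ lines and at most 3ℓt² blocks. Each block has q⁵/2 entries.

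Two lines are *compatible* if they lie in the same family and differ in exactly one coordinate. The literal that names this coordinate is their *direction*. In a set of pairwise compatible lines, all pairs have the same direction, so the set has at most q elements.

**Lemma 3.** *If φ is unsatisfiable, every grid of the base table whose parts are pairwise compatible sets has cell cost at least q^{37/12}/2.*

*Proof.* Suppose that one of the two families of some block has only parts of size at most q^{11/12}. Each cell of the block then holds at most q^{23/12} entries. So the block has at least q^{37/12}/2 non-empty cells, each of cost at least 1.

Otherwise, choose a part of size greater than q^{11/12} in each family that belongs to a block. Fewer than t/12 bits of the coordinate given by its direction are constant on this part. For each variable that occurs in φ, make true a literal that is the direction of at least t/2 of its chosen parts.

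Some clause C is then false. One of its literals λ, on a variable v, is the direction of at least t/3 chosen parts of C. Since ¬λ is true, there are at least t²/6 pairs (r,s) for which the part of (v,r) has direction ¬λ and the part of (C,s) has direction λ.

For fewer than t²/12 of these pairs, bit s of ρ_{¬λ} is constant on the row part. For fewer than t²/12, bit r of σ_λ is constant on the column part. So for some pair both bits vary. The corresponding cell contains an entry of each class and costs at least P/2. □

Given an assignment τ, call a set of lines *admissible* if any two of its members are compatible and have a direction that is true under τ.

**Lemma 4.** *Let τ satisfy φ. In a grid with admissible parts, all cells are pure. If moreover no two parts have an admissible union, each block has at most 6q³ cells.*

*Proof.* Consider a block for the literal λ. If λ is true, ρ_{¬λ} is constant on each row part. If λ is false, σ_λ is constant on each column part. In both cases the class is constant on each cell.

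Call *fiber* a set of q lines of a family obtained by varying one true coordinate and fixing the others. Every family has a true coordinate, so every admissible part lies in a fiber. Two parts in the same fiber have an admissible union. Hence a row family has at most 2q parts and a column family at most 3q². □

## 4 Construction of the dataset

### 4.1 Parameters

Let F be a term sum. We may assume that n is even and large.

Take a circuit of size (mn)^{O(1)} that tests whether F ≥ 1. Each gate has the form g = λ ∧ λ′, where λ and λ′ are literals on two distinct inputs or earlier gates. Let φ be the usual CNF formula stating that all gates are correct and the output is true. A short clause C is replaced by C ∨ v and C ∨ ¬v, for a variable v outside C, until all clauses have three literals.

Then φ is satisfiable exactly when F has a witness, and evaluating the circuit on a witness gives a satisfying assignment. We take ℓ = (mn)^{O(1)} as in section 3, with ℓ ≥ m.

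**Notations.**

- η = ε/140 and N₀ = 2^{⌈n/(1+α)⌉},
- t = ⌈η log₂ N₀⌉, q = 2^t, P = q⁷ and N = N₀P⁹,
- n₁ = ⌈αn/(1+α)⌉, U = 2^{n₁} and D = 2^{n−2n₁},
- E = DP² and R = UP³.

An assignment of F is written (a,b,z), where a and b have n₁ bits each and z has the remaining bits. The choices above give

$$1\le D\le U\le 2N_0^{\alpha},\qquad UD\le N_0,\qquad EP\le R,\qquad N=O(N_0^{1+63\eta})=O(2^{0.82n}).\tag{1}$$

In particular log(N+1) ≤ n. So a pure cell costs at most n, and a collision gains at most n.

If ℓ > q^{1/100}, then 2ⁿ ≤ ℓ^{O(1)} and exhaustive search takes (mn)^{O(1)} time. We therefore assume ℓ ≤ q^{1/100}. Then L² = O(q^{6.1}) = o(P), while n and t are q^{o(1)}.

### 4.2 Lines and guard entries

The lines are divided into families, as follows.

- **Checking lines.** These are R copies of the rows of the base table and R copies of its columns, numbered from 0 to R−1. Row copy i and column copy j are *adjacent* if ⌊i/E⌋ = ⌊j/E⌋. Each of the RE adjacent pairs carries all the entries of the base table. Each copy of a base family is a family, with compatibility as in section 3.
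- **Search rows.** There is one row for each a and one for each b, forming sets A and B. Together they are one family. Two of them are compatible if one is in A and the other in B.
- **Switches.** A switch is a family of two compatible lines, called its first and second lines. The switches are listed in section 4.4.
- **Isolated lines.** Each axis has 3EP *ballast* lines, RP *padding* lines and H = O(q⁶) *guard* lines. Each of these is a family by itself.

Lines from different families are incompatible. Checking, search and padding lines are *bulk* lines, and all others are *control* lines.

Some entries are designated *heavy*. A heavy entry is pure. It has W₁ = EP² instances if its row or its column is a bulk line, and W₂ = RP² instances otherwise. All other entries are *light*.

The guard lines enforce compatibility. Each line receives a word in {0,1,∗}^H. The k-th guard line has 1 in position k and 0 elsewhere. For any other line, the word has four segments:

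1. the bits 11, followed by an n-bit number that identifies its family;
2. the bits of a, if the line is the search row a;
3. the bits of b, if the line is the search row b;
4. one position for each pair {ρ,ρ′} of coordinate vectors that differ in at least two coordinates, holding 0 on the checking lines with vector ρ and 1 on those with vector ρ′.

All unspecified symbols are ∗. Two lines on the same axis have opposite bits in some position exactly when they are incompatible.

If a line has bit β in position k, it receives a heavy entry of class β on the k-th guard line of the other axis. The two prescriptions agree where guard lines cross. Guard lines have no other entries.

### 4.3 Actions and scores

An *action* is the merge of the two lines of a switch, or the merge of a *pair* (a,b) of search rows. For a pair, a is the first line and b the second. We identify a switch with its action.

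An *interaction* between a row switch and a column switch consists of two entries. The entry u is placed where their first lines cross, and v where their second lines cross. We use four types:

| type | u | v |
|---|---|---|
| −1 | (1,0) | (0,1) |
| +1 | (1,0) | (2,0) |
| +2 | (2,0) | (5,0) |
| blocking | heavy, class 0 | heavy, class 1 |

A column switch can also interact with all the pairs in one rectangle A′ × B′. For this, u is placed on its first column in every row of A′, and v on its second column in every row of B′. In all cases, the two entries collide when both actions have been performed, and not before.

Every action has a *base* in [−2, 0], which is the same for all pairs. Its *score* in a grid is its base plus the sum of its numerical interactions with the actions already performed.

The ballast lines implement the bases. The two lines of an action collide on exactly n+2 guard lines. These collisions give a gain G = O(n²), which is the same for all pairs. Write

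$$EP+\kappa\cdot\text{base}-G=k\kappa+\theta,\qquad k\in\mathbb N,\quad 0\le\theta<\kappa .$$

On k ballast lines of the other axis, give (1,0) to the first line and (2,0) to the second. On one more ballast line, give (1,0) to the first line and (j−1,P−j−1) to the second, where |log(2j/P) − θ| ≤ 2/P. For pairs, all rows of A receive the first entries and all rows of B the second.

By Lemma 1, the guard and ballast lines together contribute EP + κ·base to the gain of the action, up to an error of 2/P.

### 4.4 The clock and the steering switches

**Clock.** The switches K₁, …, K_{4mD} alternate between columns (odd indices) and rows (even indices). Consecutive ones have interaction +1. They are divided into D consecutive *periods*, one for each z, with 2m column switches in each period.

Order the terms of F so that those with w_j = −1 come first. For fixed z, the pairs (a,b) with T_j(a,b,z) = 1 form a rectangle, possibly empty. In period z and for j ≤ m, the j-th column switch has interaction w_j with this rectangle. The (2m+1−j)-th column switch has interaction −w_j with it.

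Let h(a,b) be the sum of the interactions of the pair (a,b) with the clock switches performed so far. Suppose that the clock switches are performed in order. Then h is 0 at the start of each period and changes by at most 1 at each step. During period z, it runs through the partial sums of F(a,b,z), forward and then backward. Since the negative terms come first,

$$\text{the maximum of }h(a,b)\text{ during period }z\text{ is }\max(0,F(a,b,z)).\tag{2}$$

**Steering switches.** Each steering switch is labelled by a literal of φ. Each axis has one such switch for every literal, together with the following ones.

Consider a compatible pair {ρ,ρ′} of base lines with direction μ. We create a switch on the other axis, labelled ¬μ. Its first line has a heavy entry of class 0 on every copy of ρ. Its second line has a heavy entry of class 1 on every copy of ρ′.

The steering switches with the same label and axis share a *rank* between 1 and 4ℓ. The ranks list first the column switches of the input literals, and then the row switches of the input literals. Then, for each gate g in topological order, they list the switches labelled g on both axes, followed by those labelled ¬g.

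**Bases and numerical interactions.** There are three more kinds of switches: a trigger, a relay and one exit for each z. The table completes the definition. Interactions are symmetric, and each is listed once.

| action | axis | base | further interactions |
|---|---|---|---|
| K_i | alternating | 0 if i = 1, otherwise −1 | none |
| pair (a,b) | rows | −1/2 | none |
| trigger y* | columns | −1/4 | +1 with every pair |
| exit x_z | rows | −9/8 | +2 with y*; +1 with the first switch of period z; −1 with the first switch of the next period, if any |
| relay x* | rows | −1/4 | +2 with y* |
| steering switch of rank i | either | −1/4 − i/(20ℓ) | +2 with x* for a column switch; +2 with y* for a row switch |

**Blocking interactions.** There are three kinds.

- **(B1)** Consider a column switch labelled by an input literal λ. If λ concerns a bit of a or b, the switch has a blocking interaction with the rectangle of pairs that make λ false. If λ concerns a bit of z, it has one with each exit x_z such that z makes λ false.
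- **(B2)** Steering switches on different axes with opposite labels have a blocking interaction.
- **(B3)** For each gate g = λ ∧ λ′, every switch labelled g has a blocking interaction with the switches on the other axis labelled ¬λ or ¬λ′.

### 4.5 Size of the dataset

**Lemma 5.** *The table has O(EP) control lines, and RP(1+o(1)) ≤ N^α lines on each axis. It has o(RP²) heavy entries. Its light entries outside the blocks contain O(RE) instances. The total number of instances is o(N).*

*Proof.* There are O(mD + L²) = O(E) switches, hence O(EP) control lines. The lines other than padding lines number O(U + RL + EP) = o(RP). By (1), 2RP = 2UP⁴ ≤ 4N₀^αP⁴ ≤ N^α.

Every heavy entry lies on a guard line or a steering line. There are o(P) such lines, hence o(RP²) heavy entries. Among them, o(EP²) lie on two control lines. So the heavy entries contain o(REP⁴) instances.

Each light entry outside the blocks joins one of the O(U+E) search or switch lines to a control line. Such a line carries O(EP) light instances, and (U+E)EP = O(RE).

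The blocks contain at most REL²P instances. Finally, REP⁴ = UDP⁹ ≤ N. □

We reach exactly N instances by enlarging the heavy entry where the first guard row and the first guard column cross. The dataset can be written down in N·n^{O(1)} time.

## 5 Behavior of the greedy heuristic

### 5.1 Blocked merges

**Definition 4.** *A grid is clean if no cell contains heavy entries of both classes. A merge in a clean grid is blocked if its result is not clean.*

The finest grid is clean. In a clean grid, the guard entries force each part to be pairwise compatible, which has two consequences.

First, isolated lines are never merged. By Lemmas 2 and 5, the prior gain of any merge is then positive and less than 1/P.

Second, each cell lies in the product of two families. By construction, such a product has only heavy entries or only light entries. So every cell that contains a heavy entry is pure.

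**Lemma 6.** *A blocked merge has negative gain. Hence all grids visited by GBUM are clean.*

*Proof.* A blocked merge has a collision between two pure cells of opposite classes, each with at least W₁ instances. By Lemma 1, this collision loses at least W₁/2. We bound the other collisions in three cases.

Suppose that one of the two parts consists of bulk lines. A search part or a padding line has O(EP) non-empty cells. A checking part has at most q(EL + H + L²) = O(EP). So the other collisions gain O(nEP) = o(W₁).

Suppose that both parts consist of control lines and that their union contains an incompatible pair. Then a collision on a guard line loses at least W₂/2. The others gain at most nV = o(W₂).

In the remaining case, the merge is the action of a switch. Since it is blocked, this is a steering switch or an exit. Its entries on bulk lines, if any, are heavy, of class 0 on its first line and of class 1 on its second. So its collisions on bulk parts are losses. Its collisions on control parts gain O(nEP) = o(W₁). □

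Call an action *open* if its two lines are still singleton parts and their merge is not blocked.

**Lemma 7.** *Consider a clean grid in which no checking lines have been merged. An action on two singleton parts is blocked exactly when it has a blocking interaction with a performed action. If some open action has non-negative score, GBUM performs an open action of maximal score.*

*Proof.* No checking line has entries on both lines of a switch. So the collisions of an action come only from the guard lines, the ballast lines and its interactions with performed actions. This proves the first statement. It also shows, by Lemma 1 and section 4.3, that an open action has gain EP + κ·score, up to an error below 3/P.

All scores are multiples of 1/(40ℓ), and ℓ = o(P). So an open action with a higher score has a higher gain.

The only other unblocked merges join two checking lines. Such a merge gains at most n(EL + H + L²) + 1 = o(EP), which is less than the gain of an open action with non-negative score. □

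### 5.2 Search for a witness

**Proposition 2.** *Suppose that F has a witness. However ties are broken, GBUM reaches a grid with the following properties, for some assignment τ that satisfies φ. No checking lines are merged. Every steering switch with a true label has been performed. Every other steering switch is blocked.*

*Proof.* We apply Lemma 7 at each step.

*The clock.* Suppose that the performed actions are K₁, …, K_i, with i ≥ 0, and that h ≤ 0 for all pairs. Then K_{i+1} has score 0, and the later clock switches have score −1. Pairs have score at most −1/2.

The exit of the current period has score −1/8 and the other exits have score −9/8. All remaining actions have score at most −1/4. So GBUM performs K_{i+1}.

By (2), this continues until a column switch in some period z raises the maximum of h to 1. Every pair with h(a,b) = 1 then forms a witness with z. These pairs have score 1/2, so GBUM performs one of them, say (a,b). Let τ be the values of all inputs and gates of the circuit on (a,b,z).

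*The trigger.* Now y* has score 3/4, and the other pairs have score at most 1/2. The next clock switch is a row switch and still has score 0. Each later clock switch has score at most −1 + 1 = 0. The remaining scores are negative. So y* is performed.

*The exit and the relay.* The score of x_z is now 15/8 and that of x* is 7/4. The steering row switches have scores below 7/4, and the steering column switches still have negative scores. Pairs have score at most 3/2, the other exits have score 7/8, and the clock switches have score at most 0. So GBUM performs x_z and then x*. These two steps raise only the scores of the steering column switches.

*The steering switches.* A steering switch of rank i now has score 7/4 − i/(20ℓ) > 3/2. Every other open action has score at most 3/2. Performing a steering switch changes the score of no unperformed action. So GBUM treats the ranks in increasing order and performs the switches that are not blocked when their turn comes.

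We show by induction on the rank that these are exactly the switches with a true label. Such a switch is not blocked by (a,b) or x_z through (B1). Neither (B2) nor (B3) relates two true labels. So it is performed.

A switch with a false label is blocked in one of the following ways.

- If it is a column switch of an input literal, it is blocked by (a,b) or x_z through (B1).
- If it is a row switch of an input literal, it is blocked through (B2) by a column switch with the opposite label.
- If its label is a gate g = λ ∧ λ′, then ¬λ or ¬λ′ is true and has been treated earlier. It is blocked through (B3).
- If its label is ¬g, then g is true and has been treated earlier. It is blocked through (B2). □

### 5.3 Cost of the final grid

**Proposition 3.** *If F has a witness, every grid M_G returned by GBUM satisfies c(M_G) = O(RE·ℓt²n·q³).*

*Proof.* Follow the run from the grid of Proposition 2. A blocked switch stays blocked as the grid becomes coarser. So the set of performed steering switches never changes again.

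Consider two compatible checking lines with direction μ. The steering switch created for them is performed exactly when μ is false, and only in that case do its heavy entries prevent them from sharing a part. All other heavy entries on checking lines are guard entries. Hence a merge of two checking parts is unblocked exactly when their union is admissible for τ.

By Lemma 6, all checking parts remain admissible. By Lemma 4, the cells in the blocks are pure both before and after an admissible merge. The same holds for cells with heavy entries, because the merge is unblocked. So all collisions of an admissible merge are between pure cells of the same class, and its gain is positive.

When GBUM stops, no admissible merge is therefore left. By Lemma 4, each of the RE adjacent pairs of copies has at most 18ℓt²q³ non-empty cells. Each is pure and costs at most n.

It remains to bound the other terms, using Lemma 5 and E ≥ P². The cells with heavy entries cost O(nRP²) = O(nRE). The remaining cells cost O(RE) by Lemma 1. The prior cost is O(V log V) = O(nRP). □

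## 6 Overall lower bound

### 6.1 Cost in the absence of a witness

The next proposition applies to all grids, including those that are not clean.

**Proposition 4.** *If F has no witness, every grid of the dataset has cell cost at least RE·q^{37/12}/4.*

*Proof.* Choose a maximal collection of disjoint pairs of checking rows that are incompatible but lie in the same part. Each pair has two heavy entries of opposite classes on a common guard column, and hence in a common cell. Different pairs use different entries.

So with k pairs, the sum of min(u₀,u₁) over all cells is at least kW₁. If k ≥ R/8, Lemma 1 gives a cell cost of at least REP²/16, which is enough. We may thus assume that the pairs touch fewer than R/4 row copies. The same argument applies to the columns.

Each copy is adjacent to E others. So at least RE/2 adjacent pairs consist of two untouched copies. By maximality, two lines from untouched copies can share a part only if they are compatible. In particular, they must belong to the same copy.

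These adjacent pairs therefore occupy disjoint sets of cells. On each of them, the grid induces a grid of the base table with pairwise compatible parts. Since φ is unsatisfiable and f is increasing, Lemma 3 gives a contribution of at least q^{37/12}/2 for each. □

### 6.2 Proof of Theorem 1

Build the dataset of section 4. By Lemma 5, each input variable has at most N^α values. Run the assumed algorithm and compute the cell cost of its output to within 10%, which takes N·n^{O(1)} time. Accept if the result is below RE·q^{37/12}/8.

If F has no witness, Proposition 4 shows that we reject.

Suppose that F has a witness. We have 1 + 63η ≤ 1.225, and 1.225ε/2500 < η/14. Since q ≥ N₀^η, (1) gives N^{ε/2500} ≤ q^{1/14} for large n. By Proposition 3, with probability at least 2/3 the output has cost at most

$$RE\cdot q^{\,3+1/14+1/100+o(1)}=o\big(RE\,q^{37/12}\big),$$

and we accept.

Since 1 + α − ε ≥ 1, the total running time is N^{1+α−ε}·n^{O(1)}. Moreover,

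$$(1+63\eta)(1+\alpha-\varepsilon)\le 1+\alpha-\varepsilon+126\eta=1+\alpha-\varepsilon/10 .$$

We have N₀^{1+α} ≤ 4·2ⁿ and N₀ ≥ 2^{n/2}. So by (1) the time is 2^{(1−ε/20)n}·n^{O(1)}. Building φ and treating the case ℓ > q^{1/100} add (mn)^{O(1)}. □

### 6.3 Consequences

We use one published result, due to Beigel and Tarui [BT94], in the algorithmic form of [Wil14]. Fix a depth and a modulus. An ACC⁰ circuit of polynomial size can then be converted, in quasi-polynomial time, into an equivalent symmetric function of quasi-polynomially many conjunctions. The table of the symmetric function is computed within the same time.

**Corollary 1.** *An algorithm as in Theorem 1 refutes the randomized CNF-SAT hypothesis. For every fixed depth and modulus, it also decides the satisfiability of polynomial-size ACC⁰ circuits in randomized time O(2^{(1−ε/21)n}).*

*Proof.* The first statement follows from the remark after Definition 1. For the second, let T₁, …, T_m be the conjunctions. For each count k accepted by the symmetric function, consider 1 − (T₁ + … + T_m − k)². This expands into a term sum with at most 4m² + 1 terms. Its witnesses are the assignments that make exactly k conjunctions true. Apply Theorem 1 for each k, and absorb the quasi-polynomial factors into the exponent. □

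## 7 Conclusion

For two categorical variables with at most V = N^α values and 1/2 ≤ α ≤ 1, the greedy merge heuristic runs in time NV up to logarithmic factors. Under the randomized CNF-SAT hypothesis, this exponent is optimal among all algorithms that guarantee a comparable cost. For ε ≤ 1/2, saving a factor N^ε in time forces a loss of more than N^{ε/2500} in cost on some two-class datasets. In particular, the exponent 3/2 of [Bou08] is optimal for its cap of √N groups, and raising the cap by a power of N raises the time by the same power.

The lower bound is conditional and concerns the worst case. It measures quality by the cost c(M), and gives no bound on approximating the normalized compression gain. It does not cover numerical variables or α < 1/2. We have not tried to optimize the constant 2500, and the exact trade-off between time and cost remains open.
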